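# THE MEMORY NEEDED TO ESTIMATE INTEGRAL FUNCTIONALS OF A DENSITY

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ from a density $f$ on $[0,1]^d$ is read $p$ times, in order, by an algorithm with $S$ bits of memory. For every nonaffine $\phi$ of class $C^4$ and every $s>0$, we find the minimax rate for estimating $\int\phi(f)$ over a sufficiently large Hölder ball of order $s$. The bounds match up to logarithmic factors, for all $p$ and all $S$ above a power of $\log n$. For $s\ge d/2$, one pass and polylogarithmic memory give an efficient estimator. For $d/4<s<d/2$, efficiency is possible when $pS$ is of order $n^{d/(2s)-1}$, up to logarithms, and with less the $n^{-1/2}$ rate is lost. For the integrated squared $r$th derivative of a periodic density in dimension one, the critical regularity under polylogarithmic memory and passes is $2r+\frac12$ instead of $2r+\frac14$.

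*Key words and phrases.* Integral functionals, entropy, efficient estimation, streaming algorithms, memory lower bounds, uniformity testing.

## 1. Introduction

A sample $X_1,\dots,X_n$ is drawn from a density $f$ of smoothness $s$. In dimension one, Bickel and Ritov (1988) showed that $\int(f^{(r)})^2$ can be estimated efficiently if $s>2r+\frac14$, and that the rate $n^{-1/2}$ is unattainable if $s<2r+\frac14$. Laurent (1996) combined orthogonal projections with a second-order expansion to estimate $T(f)=\int\phi(f)$ efficiently in dimension $d$ whenever $s>d/4$. Below this threshold, the lower bound $n^{-4s/(4s+d)}$ of Birgé and Massart (1995) is reached on Hölder classes by third-order expansions [Kerkyacharian and Picard (1996); Tchetgen, Li, Robins and van der Vaart (2008)].

Laurent remarks that the threshold one would have guessed is $2r+\frac12$. Its analogue for $T(f)$ is $d/2$, the point beyond which a first-order correction of a density estimator is enough. The known estimators that work between $d/4$ and $d/2$ keep either the sample or polynomially many empirical coefficients. We show that some such storage is unavoidable and we determine how much. The guessed threshold is the true one when memory is small.

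Suppose that the sample is read $p$ times with $S$ bits of memory, where $S$ exceeds a power of $\log n$, and put $B=pS$. Let $\phi$ be nonaffine and $C^4$, and let $f$ range over the bounded densities of a sufficiently large Hölder ball. Our main result, Theorem 3, is that the minimax root mean square error is, up to logarithmic factors,

$$\max\Big\{n^{-1/2},\ n^{-4s/(4s+d)},\ \min\big[(n\sqrt B)^{-2s/(2s+d)},\ (nB)^{-2s/(4s+d)}\big]\Big\}.$$

This has three consequences, again up to logarithms.

- If $s\ge d/2$, the information bound is attained in one pass with polylogarithmic memory.
- If $d/4<s<d/2$, then $B=n^{d/(2s)-1}$ is sufficient for efficiency and necessary for the rate $n^{-1/2}$.
- If $s<d/4$, the rate of Birgé and Massart requires $B$ of order $n$.

The earlier work known to us concerns finite alphabets. Crouch, McGregor, Valiant and Woodruff (2016) studied the collision probability. Entropy is treated by Acharya, Bhadane, Indyk and Sun (2019), by Aliakbarpour, McGregor, Nelson and Waingarten (2022) and in the recent preprint arXiv:2612.32352.

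The closest paper is that of Diakonikolas, Gouleakis, Kane and Rao (2019), on testing uniformity over $k$ letters at distance $\varepsilon$ in one pass. They prove $nS\gtrsim k/\varepsilon^2$, and a sharp bound with $\varepsilon^4$ in a range where $n\le k^{0.9}$. Efficient estimation corresponds to the opposite range $n\gg k$. There their bound already implies that one pass needs polynomial memory when $s<d/2$, but it gives only half of the correct exponent. Theorem 2 gives the correct exponent, for any number of passes.

To prove Theorem 2, we pass from the alternative to the null hypothesis by redrawing the unknown parameter on shorter and shorter time intervals. Each step is a problem of detecting correlation between two communicating parties. We bound it by a symmetric strong data processing inequality. Such inequalities and their tensorization are due to Hadar, Liu, Polyanskiy and Shayevitz (2019), and Liu (2023) proved one for sparse binary variables. The version needed here is derived in the Appendix from the cut-and-paste identity of Bar-Yossef, Jayram, Kumar and Sivakumar (2004). A different streaming lower bound that uses all time scales appears in Braverman and Zamir (2025).

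The difficulty in the upper bound is that an accurate preliminary estimator of $f$ may not fit in memory. We use a sequence of preliminary estimators, each computed only on a few random cubes and then discarded. They are combined by the multilevel Monte Carlo principle [Giles (2008)].

Section 2 treats quadratic functionals and states the testing bound. Section 3 treats $\int\phi(f)$, and Section 4 contains the proofs. We do not determine the powers of $\log n$, and our estimators use the value of $s$.

## 2. Estimation of $\int(f^{(r)})^2$

An *$(S,p)$-algorithm* has a state $z\in\{0,1\}^S$, initially zero. For each pass $q=1,\dots,p$ and for $t=1,\dots,n$, it replaces $z$ by $F_{q,t}(z,X_t,\omega)$. At the end it outputs $F(z,\omega)$. Here $\omega$ is random and independent of the sample, and the maps are arbitrary measurable functions which may depend on $n$. We speak of an $(S,p)$-estimator or an $(S,p)$-test according to the output.

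The lower bounds thus allow unlimited computation and free access to $\omega$. The estimators we construct use only fresh random numbers at each step, and whatever they keep of these is counted in $S$.

We always assume $S\ge\log_2(n+1)$ and write
$$B=pS,\qquad L=\log n.$$
Both $S$ and $p$ may depend on $n$. Constants $c,C>0$ depend only on the functional and the class of densities, and may change from line to line. We write $x\approx y$ if $c\le x/y\le C$, and $\|Z\|=(EZ^2)^{1/2}$ for a random variable $Z$.

If $\psi_f$ is the efficient influence function of a functional $T$, put $\bar\psi_f=n^{-1}\sum_t\psi_f(X_t)$. We call $\hat T$ *efficient* over a class if
$$\sup_f\ \sqrt n\,\|\hat T-T(f)-\bar\psi_f\|\to0 .$$
Then $\sqrt n(\hat T-T(f))$ is asymptotically normal, and its second moment tends to the information bound $\int\psi_f^2f$.

In all constructions we first reduce $S$ and $p$ to at most $n$, and then put $m=\lfloor S/L^4\rfloor$. A *register* holds one number with $O(L)$ binary digits.

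Let $e_0=1,e_1,e_2,\dots$ be the real trigonometric basis of $\mathbb L^2([0,1])$, and let $a_i=\int fe_i$. For fixed $b>1$ and $M>0$, let $\mathscr E$ be the set of densities with $f\le b$ and $\sum_{i\ge1}i^{2s}a_i^2\le M$. Apart from a known constant, the functional $\theta=\int(f^{(r)})^2$ equals $\sum_{i\ge1}\lambda_ia_i^2$, where $\lambda_i\approx i^{2r}$. Its efficient influence function is
$$\psi_f=2\big[(-1)^rf^{(2r)}-\theta\big]=2\sum_{i\ge1}\lambda_ia_i(e_i-a_i).$$

Take powers of two $K_0\approx L$ and $K_1\approx(nL)^{1/(4(s-r))}$, and neglect the indices $i\ge K_1$. For $i<K_0$ we use the projection estimator of Laurent (1996),
$$\frac1{n(n-1)}\sum_{1\le i<K_0}\lambda_i\sum_{t\ne t'}e_i(X_t)e_i(X_{t'}),\tag{2.1}$$
which needs $2K_0$ registers.

The other indices form dyadic blocks $[K,2K)$, which are treated in parallel. For each block, cut the sample into $\lfloor n/(2n_K)\rfloor$ rounds. A round consists of two groups of
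$$n_K=\min\{\lfloor n/2\rfloor,\lceil K^{1+2s}\rceil\}$$
observations. In each round, draw $m$ independent copies of the random function
$$\chi=\sum_{K\le i<2K}\xi_i\sqrt{\lambda_i}\,e_i .$$
The $\xi_i$ are four-wise independent uniform signs, described by $O(L)$ bits as in Alon, Matias and Szegedy (1999). For each copy, multiply the means of $\chi$ over the two groups. Average these products over copies, rounds and passes. Adding the results for all blocks to (2.1) and to the known constant defines $\hat\theta$.

**THEOREM 1.** *Let $r\ge0$ be an integer, let $s>2r+\frac14$, and put*
$$\gamma=\frac{(4r+1-2s)_+}{2(s-r)}.$$
*There is a constant $C$ with the following properties.*

(i) *If $S\ge L^C$ and $B\ge L^Cn^\gamma$, there is an $(S,p)$-estimator of $\theta$ which is efficient over $\mathscr E$.*

(ii) *If an $(S,p)$-estimator of $\theta$ has quadratic risk $O(1/n)$ uniformly over $\mathscr E$, then $B\ge L^{-C}n^\gamma$ for all large $n$.*

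**COMMENT.** The exponent $\gamma$ vanishes exactly when $s\ge2r+\frac12$. It is positive on the whole interval between the threshold of Bickel and Ritov and the guessed one.

The lower bounds come from the following testing problem [Paninski (2008)]. We observe $(I_t,\eta_t)\in\{1,\dots,k\}\times\{-1,1\}$ for $t\le n$. Under $\mathbb P_0$ these pairs are independent and uniform. Under $\mathbb P_1$ a vector $\tau$ is first drawn uniformly from $\{-1,1\}^k$. Given $\tau$, the pairs are independent, $I_t$ is uniform and $E(\eta_t\mid I_t=i)=\varepsilon\tau_i$.

**THEOREM 2.** *There is an absolute constant $C$ such that, for $n\ge3$, $k\ge1$ and $0<\varepsilon\le\frac12$, every $(S,p)$-test satisfies*
$$|\mathbb P_1(\text{reject})-\mathbb P_0(\text{reject})|\le C\log^2(nk)\,\varepsilon^2\sqrt B\,\Big(\frac nk+\sqrt{\frac nk}\Big)+\frac Cn.\tag{2.2}$$

**COMMENTS.**

1. Up to logarithmic factors, testing uniformity therefore requires
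$$n\gtrsim\min\Big\{\frac{k}{\varepsilon^2\sqrt{pS}},\ \frac k{\varepsilon^4pS}\Big\}.$$

2. The bound transfers to densities as follows. Let $f_0$ be a density equal to a constant $t_0>0$ on a cube $\Omega$, and divide $\Omega$ into $k$ equal cubes $Q_i$. Fix a nonzero $w\in C_c^\infty((0,1)^d)$ with $|w|\le1$ which changes sign under $x_1\to1-x_1$. Let $w_i$ be $w$ transported to $Q_i$, and put
$$f_\tau=f_0+t_0\varepsilon\sum_{i\le k}\tau_iw_i.\tag{2.3}$$
Given $(I_t,\eta_t)=(i,\eta)$, draw $X_t$ from the density equal to $f_0$ outside $\Omega$, to $kt_0(1+\eta w_i)$ on $Q_i$, and to zero elsewhere. The auxiliary randomness is placed in $\omega$, so each pass sees the same $X_t$. The resulting sample has density $f_0$ under $\mathbb P_0$, and density $f_\tau$ under $\mathbb P_1$ given $\tau$. Hence (2.2) also holds for tests of $f_0$ against the uniform mixture over the $f_\tau$.

## 3. Estimation of $\int\phi(f)$

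### 3.1. Main results

Fix $s>0$, $0\le a<1<b$ and $M>1$. Let $\mathscr F$ be the set of densities on $[0,1]^d$ with $a\le f\le b$ whose Hölder norm of order $s$ is at most $M$. This norm controls the derivatives up to order $\lceil s\rceil-1$, and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of those of the highest order. We use two assumptions, the second only for lower bounds.

**A1.** The function $\phi$ is $C^4$ on an open interval containing $[a,b]$.

**A2.** Some $f_0\in\mathscr F$ with Hölder norm less than $M$ is equal on a cube to a constant $t_0\in(a,b)$ with $\phi''(t_0)\ne0$.

A2 holds for all large $M$ if $\phi$ is not affine on $[a,b]$, and for all $M>1$ if $\phi''(1)\ne0$. After changing $\phi$ outside a neighborhood of $[a,b]$, we may suppose that $\phi$ and its first four derivatives are bounded on $\mathbb R$. The efficient influence function is $\psi_f=\phi'(f)-\int\phi'(f)f$ [Laurent (1996), Appendix].

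Put
$$\delta=\max\Big\{n^{-4s/(4s+d)},\ \min\big[(n\sqrt B)^{-2s/(2s+d)},\ (nB)^{-2s/(4s+d)}\big]\Big\}.$$
This does not change when $S$ and $p$ are reduced to at most $n$. Let $\sigma=s/d$, and define $\kappa$ by $\delta=\kappa^{-2\sigma}$. Then $n^{1/(1+2\sigma)}\le\kappa\le n^2$, and $\kappa$ is the solution of
$$V(\kappa)=\kappa^{-4\sigma},\qquad\text{where}\quad V(x)=\max\Big\{\frac x{n^2},\ \frac{x\min(x,n)}{n^2B}\Big\}.\tag{3.1}$$

There are $k_j=2^{jd}$ dyadic cubes of level $j$. Put $h_j=k_j^{-\sigma}$ and $n_j=k_j/h_j^2$. Let $P_j$ be the orthogonal projection onto the functions which are polynomials of degree less than $s$ on each of these cubes. Through its kernel, $P_j$ also acts on measures.

A *batch of size $\nu$* is a run of consecutive observations whose length is Poisson with mean $\nu$. We identify it with the measure $\hat\mu$ that puts mass $1/\nu$ on each of its points. A *pilot of level $j$* is the density estimator $g_j=P_j\hat\mu$ given by a batch of size $n_j$. Let $j_0$ be the first level with $h_j\le1/L$, and let $J$ be the last level with $n_j\le n/20$.

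For a function $g$, the first-order approximation of $T(f)$ is
$$\Theta(g)=\int\big[\phi(g)+\phi'(g)(f-g)\big].$$
The first $\lceil\sqrt n\rceil$ observations are reserved for one pilot $g_{j_0}$, which is stored in full. Put $\Theta_{j_0}=\Theta(g_{j_0})$, and $\Theta_j=E\Theta(g_j)$ for $j>j_0$. Then
$$T(f)=\Theta_{j_0}+\sum_{j_0<j\le J}(\Theta_j-\Theta_{j-1})+\big(T(f)-\Theta_J\big).\tag{3.2}$$
During one pass, all the terms of (3.2) are estimated in parallel from the remaining observations.

(a) *The first term.* We add the empirical mean of $\phi'(g_{j_0}(X_t))$ to $\int[\phi(g_{j_0})-g_{j_0}\phi'(g_{j_0})]$.

(b) *The increments.* At level $j$ we run $\lfloor n/(10n_j)\rfloor$ successive rounds. Each round begins by drawing $m$ cubes of level $j-1$, independently and uniformly. It then reads a pilot $g$ of level $j$, a pilot $\tilde g$ of level $j-1$, and a batch $\hat\mu$ of size $n_j$. When $j=j_0+1$, the stored pilot serves as $\tilde g$. For each chosen cube $Q$ it computes
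$$Z_Q=k_{j-1}\Big\{\int_Q\big[\phi(g)-g\phi'(g)-\phi(\tilde g)+\tilde g\phi'(\tilde g)\big]+\int_Q\big[\phi'(g)-\phi'(\tilde g)\big]d\hat\mu\Big\}.\tag{3.3}$$
The estimate of $\Theta_j-\Theta_{j-1}$ is the average of $Z_Q$ over the chosen cubes and the rounds.

(c) *The last term.* We set aside $\lfloor n/10\rfloor$ observations. We then read a pilot $g$ of level $J$ and three batches $\hat\mu_1,\hat\mu_2,\hat\mu_3$ of size $n/20$. Let $D_J=P_J$, let $D_j=P_j-P_{j-1}$ for $j>J$, and put
$$u=f-g,\qquad u_j=D_ju,\qquad \rho_j=u-P_ju=f-P_jf\qquad(j\ge J).$$
With $\rho_{J-1}=u$ we have $\rho_{j-1}=u_j+\rho_j$. Telescoping $\rho_j^2$ and $\rho_j^3$ gives
$$u^2=\sum_{j\ge J}u_j(u_j+2\rho_j),\qquad u^3=\sum_{j\ge J}u_j^2(u_j+3\rho_j)+3\sum_{J\le l<j}u_lu_j(u_j+2\rho_j).$$
Thus $\frac12\int\phi''(g)u^2+\frac16\int\phi'''(g)u^3$ is a sum of terms
$$\Lambda=\int W\,v\,Au.\tag{3.4}$$
Here $W$ is a constant multiple of $\phi''(g)$ or $\phi'''(g)$. The factor $v$ is $u_j$, or $u_lu_j$ with $J\le l\le j$. The operator $A$ is $D_j+2(1-P_j)$ or $D_j+3(1-P_j)$. It is self-adjoint, has norm at most 3, and acts separately on each cube of level $j-1$.

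We retain the quadratic terms with $k_j\le\kappa$ and the cubic terms with $k_lk_j^2\le\kappa^2$. A hyperbolic truncation of this kind is used by Tchetgen et al. (2008). In each retained term, form $\hat v$ by replacing the factor $u_j$ of $v$ by $\hat u_j=D_j(\hat\mu_1-g)$, and the other factor $u_l$, if present, by $\check u_l=D_l(\hat\mu_2-g)$. Put $G=A(W\hat v)$. We estimate $\Lambda$ in one of two ways.

- If $k_j\le n$, we average $Z'_Q=k_{j-1}\big(\int_QG\,d\hat\mu_3-\int_QGg\big)$ over $m$ independent uniform cubes $Q$ of level $j-1$, drawn in advance.
- If $k_j>n$, we store $m$ of the observations set aside, chosen uniformly with replacement, and average $G$ over them. Stored observations are used similarly in the collision test of Diakonikolas et al. (2019).

The result of one pass is the sum of the estimates in (a), (b) and (c). The estimator $\hat T_n$ is the average of the results of $p$ passes with independent random choices. It is rounded and truncated as described in Section 4.3.

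**THEOREM 3.** *Let $s>0$ and $d\ge1$, and assume* A1. *There are constants $c,C$ such that the following hold for all large $n$ and all $p\ge1$.*

(i) *If $S\ge L^C$, then $\hat T_n$ is an $(S,p)$-estimator and*
$$\sup_{f\in\mathscr F}\|\hat T_n-T(f)-\bar\psi_f\|\le\frac C{L\sqrt n}+L^C\delta.$$

(ii) *If* A2 *also holds, every $(S,p)$-estimator $\hat T$ satisfies*
$$\sup_{f\in\mathscr F}\|\hat T-T(f)\|\ge\frac c{\sqrt n}+L^{-C}\delta.$$

**COROLLARY 1.** *Assume* A1 *and* A2, *let $s>d/4$, and put $\gamma=(d/(2s)-1)_+$. There is a constant $C$ such that $\hat T_n$ is efficient over $\mathscr F$ whenever $S\ge L^C$ and $pS\ge L^Cn^\gamma$. Conversely, if an $(S,p)$-estimator has quadratic risk $O(1/n)$ uniformly over $\mathscr F$, then $pS\ge L^{-C}n^\gamma$ for all large $n$.*

**COMMENTS.**

1. If $B=n^{o(1)}$ and $s<d/2$, then $\delta=n^{-2s/(2s+d)+o(1)}$. This is the rate of a first-order correction. With so little memory, no other method improves the exponent.

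2. If $s<d/4$, there are three regimes:
$$\delta=\begin{cases}(n\sqrt B)^{-2s/(2s+d)},& B\le n^{4s/d},\\ (nB)^{-2s/(4s+d)},& n^{4s/d}\le B\le n,\\ n^{-4s/(4s+d)},& B\ge n.\end{cases}$$

3. The estimator of Laurent (1996) uses about $n^{2d/(d+4s)}$ coefficients, and a preliminary estimator with error below $n^{-1/6}$. Recording $f$ to that accuracy takes at least order $n^{d/(6s)}$ bits, by the metric entropy of $\mathscr F$. For $s>d/3$, our whole estimator needs less than this.

### 3.2. Entropy estimation

Take $\phi(t)=t\log t$ and $a>0$. Then A1 and A2 hold for every $M>1$. Where the pilots stay in the range on which $\phi$ was not changed, (3.3) becomes
$$Z_Q=k_{j-1}\Big\{\int_Q(\tilde g-g)+\int_Q\log\frac g{\tilde g}\,d\hat\mu\Big\}.$$
For $s>d/4$ and the memory prescribed in Corollary 1,
$$\sqrt n\Big(\hat T_n-\int f\log f\Big)\to\mathscr N\big(0,\operatorname{Var}\log f(X_1)\big).$$

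For example, let $f$ be Lipschitz and let the data be read once. In dimensions 1 and 2, the entropy can be estimated efficiently with polylogarithmic memory. In dimension 3, $\sqrt n$ bits are necessary and sufficient, up to logarithms. In dimension 4, the rate $n^{-1/2}$ requires at least $n/L^C$ bits.

## 4. Proofs

### 4.1. Proof of Theorem 1

(i) Since $\gamma<1$, reducing $S$ and $p$ to at most $n$ preserves the hypothesis. The algorithm needs $O(K_0+mL)$ registers, which fit in $S$ bits. All the quantities involved, and the number of operations, are bounded by a power of $n$. Registers of $O(L)$ bits therefore make the total rounding error $O(1/n)$.

The neglected indices contribute at most $CK_1^{-2(s-r)}\le C(nL)^{-1/2}$. In the Hoeffding decomposition of (2.1), the degenerate part has variance at most $CK_0^{4r+1}/n^2$. The linear part differs from $\bar\psi_f$ by a centered variable with variance at most
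$$\frac Cn\sum_{i\ge K_0}\lambda_i^2a_i^2\le\frac CnK_0^{4r-2s}=o(1/n).$$

Consider one round of the block $[K,2K)$. Let $\hat a_i$ and $\hat a_i'$ be the empirical coefficients in the two groups. With sums taken over the block,
$$E\sum\hat a_i^2\le C\big(K^{-2s}+K/n_K\big)\le CK/n_K.$$
Given the data, the product of the two means of $\chi$ has expectation $\sum\lambda_i\hat a_i\hat a_i'$. By four-wise independence, its conditional variance is at most $2\sum\lambda_i\hat a_i^2\sum\lambda_i\hat a_i'^2$, and this has expectation at most $CK^{4r+2}/n_K^2$.

The variable $\sum\lambda_i\hat a_i\hat a_i'$ is unbiased for $\sum\lambda_ia_i^2$. Conditioning on the second group and using $f\le b$, we bound its variance by
$$\frac{CK^{4r}}{n_K}\Big(E\sum\hat a_i'^2+\sum a_i^2\Big)\le\frac{CK^{4r+1}}{n_K^2}.$$
There are at least $cn/n_K$ independent rounds, with $mp$ copies of $\chi$ in each. So $n$ times the variance of the block estimate is at most
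$$\frac{CK^{4r+1}}{n_K}\Big(1+\frac K{mp}\Big)\le C\Big(K^{4r-2s}+\frac{K^{4r+1}}n\Big)+\frac C{mp}\Big(K^{4r+1-2s}+\frac{K^{4r+2}}n\Big).$$
For $K\le K_1$ the last parenthesis is at most $L^Cn^\gamma$. By Minkowski's inequality, $\sqrt n$ times the error from all the blocks has norm at most
$$CK_0^{2r-s}+C\big(K_1^{4r+1}/n\big)^{1/2}+L^C\big(n^\gamma/(mp)\big)^{1/2}.$$
The first two terms tend to zero because $s>2r+\frac14$. Since $mp\approx B/L^4$, so does the third when the constant in the hypothesis is large enough.

(ii) We may assume $\gamma>0$. Use (2.3) with $f_0=1$, $\Omega=[0,1]$,
$$k\approx(n/L)^{1/(4(s-r))}\qquad\text{and}\qquad\varepsilon=ck^{-s}.$$
The $j$th derivative of $f_\tau-1$ has $\mathbb L^2$ norm at most $C\varepsilon k^j$. Interpolating between $j=0$ and $j=\lceil s\rceil$ shows that $f_\tau\in\mathscr E$ if $c$ is small. For every $\tau$,
$$\theta(f_\tau)-\theta(f_0)=\varepsilon^2k^{2r}\int(w^{(r)})^2\approx(L/n)^{1/2}.$$
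An estimator with risk $O(1/n)$ thus gives a test whose two error probabilities tend to zero. Since $k\le n$, Theorem 2 yields $L^2\varepsilon^2\sqrt B\,n/k\ge c$. Hence
$$B\ge\frac{ck^{2+4s}}{L^4n^2}\ge L^{-C}n^\gamma.\qquad\square$$

### 4.2. Proof of Theorem 2

Put $\ell=\log(nk)$. We may assume $n\varepsilon^2/k\le2^{-9}$, since otherwise (2.2) is trivial.

*A chain of experiments.* In experiment $j\ge0$, divide the time interval $[0,1]$ into $2^j$ equal intervals. Give each interval its own independent uniform vector $\tau\in\{-1,1\}^k$. Given these vectors, points with mark $(i,\eta)$ arrive according to independent Poisson processes of rate $(n/k)(1+\varepsilon\tau_i\eta)$, where $\tau$ is the vector of the current interval. The total rate is $2n$, whatever the signs.

Run the test on the first $n$ marks, and accept if there are fewer than $n$. Let $\pi_j$ be the probability of rejection.

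Fewer than $n$ points arrive with probability at most $2/n$. So $|\pi_0-\mathbb P_1(\text{reject})|\le2/n$. Let $j_*=\lceil3\log_2n\rceil$. In experiment $j_*$, the probability that two points fall in the same interval is at most $2n^22^{-j_*}\le2/n$. Given arrival times in distinct intervals, the marks are independent and uniform. So $|\pi_{j_*}-\mathbb P_0(\text{reject})|\le4/n$.

*Two consecutive experiments.* Fix $j<j_*$ and put $\lambda=2^{-j}n/k$. For each interval of level $j$ and each $i\le k$, let $x=(N_+,N_-)$ count the marks $(i,1)$ and $(i,-1)$ in the left half of the interval. Let $y$ be the corresponding counts in the right half. This gives $N=2^jk$ pairs $(x,y)$. They are i.i.d. in experiment $j$, and also in experiment $j+1$.

Given the sign $\tau_i$, the counts $N_\pm$ are independent Poisson variables with means $\lambda(1\pm\varepsilon\tau_i)/2$. Let $\mu$ be the unconditional law of $x$. The conditional law is $(1+\tau_i\alpha(x))\mu(x)$, where
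$$\alpha(x)=\tanh\big[(N_+-N_-)\operatorname{artanh}\varepsilon\big].$$
The two halves have the same sign in experiment $j$, and independent signs in experiment $j+1$. So the law of a pair is
$$\mu_1=(1+\alpha(x)\alpha(y))\,\mu\otimes\mu\ \text{ in experiment }j,\qquad\mu_0=\mu\otimes\mu\ \text{ in experiment }j+1.$$
Exchanging $N_+$ and $N_-$ preserves $\mu$ and changes the sign of $\alpha$.

Give all the $x$ to one player and all the $y$ to another. In both experiments, given the counts, the arrival times are independent and uniform in their halves. Each player can therefore generate his or her own points from shared random numbers.

The players simulate the test. At the end of each half interval, in each pass, the active player sends the state and the number of points read, capped at $n$. This takes at most $H=2^{j+2}B$ bits. Once $\omega$ and the shared random numbers are fixed, the protocol is deterministic and its transcript determines the decision.

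*Application of the Appendix.* We have $|\alpha|\le\varepsilon|N_+-N_-|$ and $\lambda\varepsilon^2\le2^{-9}$. Hence
$$\int\alpha^2d\mu\le\varepsilon^2(\lambda+\lambda^2\varepsilon^2)\le2\lambda\varepsilon^2\le2^{-8}.$$
Put $\alpha_*=C\varepsilon(\sqrt{\lambda\ell}+\ell)$. Since $\lambda\varepsilon\le\sqrt\lambda$, Bernstein's inequality for Poisson variables gives $\mu(|\alpha|>\alpha_*)\le4(nk)^{-4}$ for a suitable $C$.

Replace $\alpha$ by $\alpha\mathbb 1_{|\alpha|\le\alpha_*}$ in the definition of $\mu_1$. This changes $\mu_1^{\otimes N}$ by at most $4N(nk)^{-4}$ in total variation. Lemma 1 of the Appendix applies to the truncated function. Together with Pinsker's inequality, it gives
$$|\pi_j-\pi_{j+1}|\le C\big(\lambda\varepsilon^2\alpha_*^2H\big)^{1/2}+\frac{4N}{(nk)^4}\le C\ell\varepsilon^2\Big[B\,\frac nk\Big(\frac nk+1\Big)\Big]^{1/2}+\frac{2^{j+2}}{n^4}.$$
Summing over $j<j_*$, where $j_*\le C\ell$ and $2^{j_*}\le2n^3$, proves (2.2). $\square$

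### 4.3. Proof of Theorem 3

*Memory and rounding.* The stored pilot takes $O(L^{1/\sigma})$ registers. There are $O(L)$ levels in (b) and $O(L^2)$ retained terms in (c). Each of them follows $m$ cubes of level $j-1$ at a time. These are either the chosen cubes or the cubes containing the stored points, and they are known before the relevant batches are read.

On such a cube, each of $g,\tilde g,\hat u_j,\check u_l$ is determined by boundedly many polynomial moments of a batch over dyadic cubes. These moments are running sums, as are the integrals against $\hat\mu$ and $\hat\mu_3$. Including counters, $O(L^{1/\sigma}+mL^2)$ registers suffice. They fit in $S$ bits if $S\ge L^C$, and we take $C$ large enough that also $m\ge L^6$.

If the batches overrun the observations available to them, the algorithm outputs zero. The first pilot has polylogarithmic expected length, and every other sequence of batches has expected length at most $3n/10$. So the probability of an overrun in any pass is $O(e^{-c\sqrt n})$.

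Without an overrun, there are polynomially many operations, each Lipschitz in the real-valued registers with a constant polynomial in $n$. This includes the evaluation of $G$ at a stored point, because truncating binary expansions preserves the dyadic cubes involved. Each term passes through a bounded number of nonlinear operations, and the rest are summations. Registers of $O(L)$ bits therefore give a total rounding error $O(1/n)$.

Finally, we truncate the output to a fixed interval which contains all possible values of $T(f)+\bar\psi_f$. This cannot increase the error in (i), and it makes the contribution of overruns negligible. It thus suffices to analyze the exact, untruncated estimator, with extra independent observations supplied when a batch overruns.

*Pilots.* Successive batches are independent Poisson processes, so their restrictions to disjoint cubes are independent. For a batch of size $\nu$,
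$$E\int F\,d\hat\mu=\int Ff,\qquad\operatorname{Var}\int F\,d\hat\mu\le\frac b\nu\int F^2.\tag{4.1}$$
The kernel of $P_j$ is bounded by $Ck_j$, and it vanishes unless both arguments lie in one cube of level $j$. Taylor's formula then gives $\|f-P_jf\|_\infty\le Ch_j$. For $2\le i\le8$, the $i$th cumulant of $g_j(x)$ is bounded by $C(k_j/n_j)^{i-1}\le Ch_j^i$. Hence
$$\sup_xE|g_j(x)-f(x)|^8\le Ch_j^8.\tag{4.2}$$
The definition of $J$ gives
$$h_j^2\le Ck_j/n\quad(j\ge J),\qquad k_J\le\min(\kappa,n),\qquad h_J^4\le C\delta.\tag{4.3}$$

We call the *complete version* of an estimate its conditional expectation given the data and the batch lengths. It is obtained by averaging over all cubes, or over all the observations set aside. We call the difference between an estimate and its complete version the *sampling error*. The two parts are bounded separately.

*Step* (a). There is no sampling error. The estimate minus $\Theta_{j_0}$ is the centered empirical mean of $\phi'(g_{j_0})$. By (4.2), it differs from the corresponding mean of $\psi_f$ by at most $Ch_{j_0}/\sqrt n$ in norm. Restoring the reserved observations changes the latter mean by at most $Cn^{-3/4}$ in norm. So the estimate is within $C/(L\sqrt n)$ of $\Theta_{j_0}+\bar\psi_f$ in norm.

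*Step* (b). Given the pilots, the expectation of $Z_Q$ is the average over $Q$ of a function bounded by $C(f-g)^2+C(f-\tilde g)^2$. By (4.1), its conditional variance is at most $Ck_j^2n_j^{-1}\int_Q(g-\tilde g)^2$. With (4.2), this gives $EZ_Q^2\le Ch_j^4$.

Given the stored pilot, the $Z_Q$ are independent across distinct cubes and rounds, and their average over all cubes has expectation $\Theta_j-\Theta_{j-1}$. There are at least $cn/n_j$ rounds. The mean square error of the complete version is therefore at most
$$\frac{Ch_j^4n_j}{k_jn}=\frac{Ch_j^2}n.$$
The square roots of these bounds sum to at most $C/(L\sqrt n)$.

The sampling error has second moment at most $Ch_j^4n_j/(nm)=Ck_jh_j^2/(nm)$. The sequence $k_jh_j^2$ is monotone, so it is at most $1+k_Jh_J^2$ for $j\le J$. By (4.3), the second moment is at most
$$\frac Cm\Big(\frac1n+\frac{\kappa\min(\kappa,n)}{n^2}\Big).\tag{4.4}$$

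*Step* (c), *approximation.* The variable
$$T(f)-\Theta(g)=\int[\phi(f)-\phi(g)-\phi'(g)u]$$
is a sum of $k_J$ independent terms, one for each cube. Its mean is $T(f)-\Theta_J$, and its variance is at most $Ch_J^4/k_J\le C\kappa/n^2\le C\delta^2$. By Taylor's formula, it differs from the sum of all the terms (3.4) by at most $C\int u^4$. This has norm at most $Ch_J^4\le C\delta$.

For $j\ge J$, the eighth moments of $u_j(x)$ and $\rho_j(x)$ are at most $Ch_j^8$. So a quadratic term has norm at most $Ch_j^2$, and a cubic term has norm at most $Ch_lh_j^2$. The omitted quadratic terms sum to at most $C\kappa^{-2\sigma}$ in norm. The same bound holds for the omitted cubic terms with a given $l$ such that $k_l^3\le\kappa^2$, and there are $O(L)$ such $l$. The larger values of $l$ contribute at most $C\sum h_l^3\le C\kappa^{-2\sigma}$. Hence
$$\Big\|T(f)-\Theta_J-\sum_{\text{retained}}\Lambda\Big\|\le CL\delta.\tag{4.5}$$

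*Step* (c), *estimation of a retained term.* Given $g$, the factors of $\hat v$ are independent and unbiased. Moreover $E(\hat u_j(x)^2\mid g)\le u_j(x)^2+Ck_j/n$, and similarly for $\check u_l$. A retained term has $k_j\le\kappa$. If it is cubic, then also
$$k_lk_j\le(k_lk_j^2)^{2/3}\le\kappa^{4/3}\le\kappa n.$$
With (4.3) and Hölder's inequality, we obtain in both cases
$$E\hat v(x)^2\le\frac{C\kappa}n,\qquad E\big[\hat v(x)^2(Au)(x)^2\big]\le\frac{C\kappa}n\,h_j^2.\tag{4.6}$$
Since $A$ is bounded and acts cube by cube, $E\int_QG^2\le C\kappa/(nk_j)$ for each cube $Q$ of level $j-1$. In particular $E\int G^2\le C\kappa/n$.

By self-adjointness, $\int Gu=\int W\hat v\,Au$. Replace the factors of $\hat v$ by their conditional means one at a time, and apply (4.1). For a cubic term this gives
$$E\Big(\int Gu-\Lambda\Big)^2\le\frac Cn\,E\int(\check u_l^2+u_j^2)(Au)^2\le\frac{Ck_lk_j}{n^3}\le\frac{C\kappa}{n^2}.$$
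For a quadratic term the bound is $Ch_j^2/n\le C\kappa/n^2$.

Suppose that $k_j\le n$. The complete version is $\int G\,d\hat\mu_3-\int Gg$. By (4.1), its mean square distance from $\int Gu$ is at most $C\kappa/n^2$. Moreover,
$$EZ_Q'^2\le E\Big(k_{j-1}\int_QW\hat v\,Au\Big)^2+\frac{Ck_j^2}nE\int_QG^2\le\frac{C\kappa k_j}{n^2},$$
by (4.6) and (4.3). Since $k_j\le\min(\kappa,n)$, the second moment of the sampling error is at most (4.4).

Suppose that $k_j>n$. Then $j>J$, so $Ag=0$ and $\int Gu=\int Gf$. The observations set aside are independent of $G$. The mean square distance of the complete version from $\int Gu$ is therefore again at most $C\kappa/n^2$. The sampling error has second moment at most $C\kappa/(nm)$. Since $\kappa>n$, this too is at most (4.4).

In both cases, the complete version is within $C\sqrt\kappa/n\le C\delta$ of $\Lambda$ in norm.

*Conclusion of* (i). Combine (3.2), (4.5) and the bounds above. The complete version of the result of one pass is within
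$$\frac C{L\sqrt n}+CL^2\delta$$
of $T(f)+\bar\psi_f$ in norm. The same is true of the average of these versions over the passes.

Given the data and all the batch lengths, the sampling errors of different passes are independent and centered. By (4.4), their average has norm at most
$$\frac{CL^2}{\sqrt{mp}}\Big(\frac1n+\frac{\kappa\min(\kappa,n)}{n^2}\Big)^{1/2}\le\frac C{L\sqrt n}+CL^4\sqrt{V(\kappa)}.$$
Here we used $m\ge L^6$ and $mp\approx B/L^4$. By (3.1), $\sqrt{V(\kappa)}=\delta$. This proves (i).

*Proof of* (ii). Use (2.3) with the density $f_0$ of A2. Let $k$ be the smallest $d$th power of an integer with $k\ge L^5\kappa$, and let $\varepsilon=ck^{-\sigma}$. The perturbation has Hölder norm at most $C\varepsilon k^\sigma$, so $f_\tau\in\mathscr F$ if $c$ is small. By the symmetry of $w$, the value $T(f_\tau)$ does not depend on $\tau$. Since $\int w=0$ and $\phi''(t_0)\ne0$,
$$|T(f_\tau)-T(f_0)|\approx\varepsilon^2\ge L^{-C}\delta.$$

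The function $V(x)/x$ is nondecreasing, so $\varepsilon^4\le V(\kappa)\le L^{-5}V(k)$. There are two cases.

If $V(k)=k/n^2$, we use the classical bound
$$1+\chi^2(\mathbb P_1,\mathbb P_0)=E\Big(1+\frac{\varepsilon^2}k\sum_i\tau_i\tau_i'\Big)^n\le\exp\frac{n^2\varepsilon^4}{2k}\le\exp(L^{-5}),$$
where $\tau'$ is an independent copy of $\tau$.

Otherwise $V(k)=k\min(k,n)/(n^2B)$. The right side of (2.2) is then at most
$$CL^2\varepsilon^2V(k)^{-1/2}+C/n\le CL^{-1/2}.$$

In either case, for large $n$, the two error probabilities of every $(S,p)$-test of $f_0$ against the mixture add up to at least $\frac12$. Apply this to the test that chooses whichever of $T(f_0)$ and $T(f_\tau)$ is nearer to $\hat T$. It gives the lower bound $L^{-C}\delta$.

For the term $n^{-1/2}$, use (2.3) with $k=1$ and $\tau_1=1$. The derivative of $T(f_\tau)$ in $\varepsilon$ is nonzero at a small fixed $\varepsilon_0>0$. The laws of the samples for $\varepsilon_0$ and $\varepsilon_0+n^{-1/2}$ are at bounded Kullback divergence. The two-point bound gives $cn^{-1/2}$ for every estimator. $\square$

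### 4.4. Proof of Corollary 1

Since $s>d/4$, the term $n^{-4s/(4s+d)}$ is smaller than $n^{-1/2}$ by a power of $n$. Also
$$(n\sqrt B)^{-2s/(2s+d)}=n^{-1/2}\Big(\frac{n^{d/(2s)-1}}B\Big)^{s/(2s+d)},\qquad(nB)^{-2s/(4s+d)}=n^{-1/2}\Big(\frac{n^{d/(4s)}}B\Big)^{2s/(4s+d)}.$$
The first identity and Theorem 3(i) give efficiency.

Conversely, a risk $O(1/n)$ forces $\delta\le L^Cn^{-1/2}$, by Theorem 3(ii). Since $d/(4s)>d/(2s)-1$, the two identities then give $B\ge L^{-C}n^{d/(2s)-1}$. Together with $B\ge1$, this is the claim. $\square$

## APPENDIX

**An information bound for two parties.** Two players hold vectors $X=(X_1,\dots,X_N)$ and $Y=(Y_1,\dots,Y_N)$. They exchange $H$ bits according to a deterministic protocol. We use only two properties of the transcript $\Pi$. It takes at most $2^H$ values, and each of its level sets has the form $\{X\in\mathcal A,\ Y\in\mathcal B\}$.

**LEMMA 1.** *Let $\mu$ be a probability on a countable set, invariant under an involution $x\to\bar x$. Let $\alpha$ satisfy $\alpha(\bar x)=-\alpha(x)$, $|\alpha|\le1$ and $\int\alpha^2d\mu\le2^{-8}$. Put*
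$$\mu_0=\mu\otimes\mu,\qquad\mu_1=(1+\alpha(x)\alpha(y))\mu_0,\qquad\beta=\|\alpha\|_\infty^2\int\alpha^2d\mu.$$
*Let the pairs $(X_i,Y_i)$ be i.i.d. with law $\mu_1$ or $\mu_0$. The Kullback divergence of the law of $\Pi$ in the first case from its law in the second is at most $512\,\beta H$.*

The presence of one factor $\int\alpha^2d\mu$ in $\beta$ is essential in Section 4.2, because on short time intervals most of the counts are zero.

**PROOF.** All mutual informations are computed under $\mu_1$.

*One pair.* First let $(X,Y)$ be a single pair. Let $U$ be a discrete variable whose conditional law $\pi_{xy}(u)$ is the product of a function of $(u,x)$ and a function of $(u,y)$. Put
$$\Delta(U)=I(X;Y)-I(X;Y\mid U).$$
Write $D_U$, $D_{XU}$, and so on, for the Kullback divergences between the laws of the indicated variables under $\mu_1$ and $\mu_0$.

Both marginals of $\mu_1$ equal $\mu$, so $I(X;Y)=D_{XYU}<\infty$. Under $\mu_0$, the variables $X$ and $Y$ are independent given $U$. Therefore
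$$I(X;Y\mid U)=D_{XYU}-D_{XU}-D_{YU}+D_U.$$
It follows that $\Delta(U)=D_{XU}+D_{YU}-D_U$, and hence
$$D_U\le\Delta(U)\le D_{XU}+D_{YU}.\tag{A.1}$$

Let $h(xy,x'y')$ be the $\ell^2$ distance between $\sqrt{\pi_{xy}}$ and $\sqrt{\pi_{x'y'}}$. Bounding the Kullback divergence by the $\chi^2$ divergence,
$$D_{XU}\le\int\alpha(x)^2\sum_u\frac{\big(\int\alpha(y)\pi_{xy}(u)\,d\mu(y)\big)^2}{\int\pi_{xy}(u)\,d\mu(y)}\,d\mu(x).$$
By symmetry, the integral in the numerator equals $\frac12\int\alpha(y)(\pi_{xy}-\pi_{x\bar y})(u)\,d\mu(y)$. Factor the difference through the square roots and apply the Cauchy–Schwarz inequality. This gives
$$D_{XU}\le\iint\alpha(x)^2\alpha(y)^2\,h^2(xy,x\bar y)\,d\mu(x)\,d\mu(y).\tag{A.2}$$

The product form of $\pi_{xy}$ gives the cut-and-paste identity $h(xy,x'y')=h(xy',x'y)$. So, for any $x'$ and $y'$,
$$h(xy,x\bar y)\le h(xy,x'y')+h(x\bar y,x'y')=h(xy',x'y)+h(xy',x'\bar y).$$
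Let $\pi$ be the law of $U$ under $\mu_1$, and put $R(x,y)=\sum_u\big(\sqrt{\pi_{xy}(u)}-\sqrt{\pi(u)}\big)^2$. Another application of the triangle inequality gives
$$h^2(xy,x\bar y)\le4\big[2R(x,y')+R(x',y)+R(x',\bar y)\big].\tag{A.3}$$
The squared Hellinger distance is at most the Kullback divergence, so $\int R\,d\mu_1\le I(X,Y;U)$.

Let $\mu'$ be $\mu$ conditioned on $\{|\alpha|\le\frac12\}$. This event has probability at least $\frac12$. Also $1+\alpha(x)\alpha(y)\ge\frac12$ whenever $x$ or $y$ belongs to it. So $\mu\otimes\mu'$ and $\mu'\otimes\mu$ are both at most $4\mu_1$.

Average (A.3) over $x',y'$ drawn from $\mu'$, and insert the result in (A.2). Each term on the right of (A.3) involves only one of $x$ and $y$. For that variable we bound $\alpha^2$ by $\|\alpha\|_\infty^2$, and we integrate out the other. We obtain $D_{XU}\le64\beta\,I(X,Y;U)$, and the same bound holds for $D_{YU}$.

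The chain rule gives
$$I(X,Y;U)=\Delta(U)+I(X;U\mid Y)+I(Y;U\mid X).$$
Since $128\beta\le\frac12$, (A.1) now yields
$$\Delta(U)\le256\,\beta\,\big[I(X;U\mid Y)+I(Y;U\mid X)\big].\tag{A.4}$$

*Tensorization.* We return to vectors and put $U_i=(\Pi,X_{<i},Y_{>i})$. Given $X_{\le i}$ and $Y_{\ge i}$, the vectors $X_{>i}$ and $Y_{<i}$ are independent, with laws that do not depend on $(X_i,Y_i)$. Since the level sets of $\Pi$ are products, the conditional law of $U_i$ given $(X_i,Y_i)$ has the form required above.

By the chain rule,
$$I(X;Y\mid\Pi)=\sum_{i,j}I(X_i;Y_j\mid\Pi,X_{<i},Y_{>j})\ge\sum_iI(X_i;Y_i\mid U_i).$$
The proof of (A.1) applies also to the vectors $X,Y$ with $U=\Pi$. Hence
$$D_\Pi\le I(X;Y)-I(X;Y\mid\Pi)\le\sum_i\big[I(X_i;Y_i)-I(X_i;Y_i\mid U_i)\big].$$
We bound each summand by (A.4). Independence of the pairs gives
$$\sum_iI(X_i;U_i\mid Y_i)\le\sum_iI(X_i;\Pi\mid X_{<i},Y)=I(X;\Pi\mid Y)\le H.$$
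In the same way, $\sum_iI(Y_i;U_i\mid X_i)\le H$. Thus $D_\Pi\le512\,\beta H$. $\square$
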